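# Asymptotic Stability and Worst-Case Liveness Are Undecidable for Continuous-Time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reach-avoid reinforcement learning gives approximations of the safe-and-live region that become tight in a limit. Against an adversary, one would like a procedure that terminates with an error bound. We prove that none exists, even for linear dynamics with one bounded adversarial gain. Our main theorem settles a long-standing question in control theory: uniform asymptotic stability of continuous-time switched linear systems is undecidable. This holds for two rational matrices of a fixed size, and for positive systems. It also holds under the promise that all trajectories are bounded and that every periodic switching signal gives exponential decay. As a consequence, no algorithm estimates the fraction of safe-and-live initial states with a smaller worst-case error than the constant guess 1/2. Lyapunov certificates for stable pairs have no computable size bound, and the time-discretized reach-avoid Bellman equation can falsely certify liveness at every sampling rate.

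## I. Introduction

An autonomous system must avoid failure and must eventually complete its task. Hamilton-Jacobi analysis expresses these two requirements, safety and liveness, as a reach-avoid game against a worst-case disturbance [1]. Because grid-based solvers scale poorly, much recent work approximates the solution by learning.

Building on [2], Hsu, Rubies-Royo, Tomlin and Fisac [3] introduced a discounted reach-avoid Bellman equation. Its solutions under-approximate the reach-avoid set and, under mild conditions, converge to it as the discount factor tends to one. For a single player, they certify a learned policy by simulating it. For two players, one simulation is not enough. In their attack-defense experiment, a search over piecewise-constant defender inputs overturned a third of the sampled successful rollouts. Later work trains the adversary together with the controller [4]. This leaves a basic question: can any terminating procedure determine, even roughly, where liveness holds against every disturbance?

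Consider a very simple instance. The controller is fixed, the closed loop is linear, one gain varies adversarially in an interval, and the target is a neighborhood of the origin. Liveness from every state then amounts to asymptotic stability under arbitrary switching between two matrices. Characterizing this property is the first of the basic problems listed by Liberzon and Morse [5]. Stable systems always have polyhedral [6] and polynomial [7] Lyapunov functions. Planar pairs have been classified [8], and the general problem is NP-hard [9]. Its decidability has remained open.

The closest undecidability results concern boundedness. Blondel and Tsitsiklis [10] proved that boundedness of all products of two matrices is undecidable. A recent preprint [11] proves that uniform stability, meaning uniform boundedness, is undecidable in continuous time, and notes that its approach does not apply to asymptotic stability. Asymptotic stability is known to be undecidable for several nonlinear classes, including saturated systems [12], closed loops of model predictive control [13], and homogeneous polynomial vector fields [14].

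*Contribution.* We prove that uniform asymptotic stability is undecidable for continuous-time switched linear systems with two modes in a fixed dimension. Two modes is the minimum, since one mode is decided by the Routh-Hurwitz test. The theorem also implies that boundedness is undecidable for two modes. In reach-avoid terms, it is impossible to distinguish systems that are safe and live on the whole unit cube from systems that are so on an arbitrarily thin slab at most.

The proof has two new steps. The first stores an arbitrary computation in one scalar signal subject to one time-invariant algebraic constraint. The second turns violations of that constraint into decay of a linear system, with no decay when the constraint holds exactly.

We also use several classical ideas. The route from Hooper's mortality theorem [15] to stability follows [12], and the affine encoding of tapes goes back to Moore [16]. Joining solutions at singular points of an algebraic differential equation is the mechanism of Rubel's universal equation [17]. Our genericity argument is in the style of Takens [18], and the lift to monomials is Carleman's [19].

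## II. Background

### A. Safety and Liveness against a Disturbance

A *signal* is a measurable function $d:[0,\infty)\to[-1,1]$. Given $A_+,A_-\in\mathbb Q^{N\times N}$, consider

$$
\dot s=A(d(t))\,s,\qquad A(d)=\tfrac{1+d}{2}A_++\tfrac{1-d}{2}A_-. \tag{1}
$$

Throughout, $\|\cdot\|$ is the maximum norm.

Let $\mathcal T=\{l\le0\}$ be a target set and $\mathcal K=\{g\le 0\}$ a constraint set. The *reach-avoid set* $\mathcal{RA}$ consists of the initial states from which, under every signal, the trajectory reaches $\mathcal T$ without having left $\mathcal K$. The associated value function is

$$
V(s)=\sup_{d}\ \inf_{t\ge0}\ \max\Big\{l(s(t)),\ \max_{0\le t'\le t}g(s(t'))\Big\},\qquad s(0)=s.
$$

A signal is *$\Delta t$-sampled* if it is constant on every interval $[k\Delta t,(k+1)\Delta t)$. With $l$ and $g$ clipped to $[-1,1]$ and $\gamma\in[0,1)$, the discounted equation of [3] for this game is

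$$
V_\gamma(s)=(1-\gamma)\max\{l(s),g(s)\}+\gamma\max\Big\{g(s),\ \min\big\{l(s),\ \sup_{|d|\le1}V_\gamma(e^{A(d)\Delta t}s)\big\}\Big\}. \tag{2}
$$

Its right-hand side is a contraction, so it has a unique bounded solution.

### B. Stability under Arbitrary Switching

System (1) *decays uniformly over* a set $\mathcal D$ of signals if there are $C,\lambda>0$ such that

$$
\|s(t)\|\le Ce^{-\lambda t}\|s(0)\|
$$

for all $d\in\mathcal D$, all initial states and all $t\geq0$. It is *uniformly asymptotically stable* (UAS) if it decays uniformly over all signals. By linearity, this agrees with the usual definition.

Allowing only piecewise-constant signals with values $\pm1$ gives the same notion. Such signals are weak-* dense, and solutions on bounded intervals depend continuously on the signal in that topology. Thus UAS is exactly stability under arbitrary switching between $A_+$ and $A_-$.

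**Running Example (three states).** For a parameter $b\in[-1,1]$, let

$$
\dot s_0=-\tfrac1{16}(b^2s_0-2bs_1+s_2),\qquad \dot s_1=ds_0-2s_1,\qquad \dot s_2=2ds_1-4s_2 .
$$

If $s_0$ were frozen at $1$, then $(s_1,s_2)$ would track $(z,z^2)$, where $\dot z=d-2z$. The first equation therefore drains $s_0$ at a rate of about $(z-b)^2/16$. We will see that this picture gives the exact stability threshold.

### C. Mortal Turing Machines

A configuration of a Turing machine consists of a state and an arbitrary two-way infinite tape with a marked head position. The machine is *mortal* if it halts from every configuration, and *immortal* otherwise. We use the following result.

**Hooper's theorem [15].** Mortality is undecidable. More precisely, an instance of the halting problem can be effectively converted into a Turing machine that is mortal if and only if the instance halts.

## III. From Turing Machines to a Pair of Matrices

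We give the reduction as three propositions and then state the main theorem. All proofs are in the Appendix.

### A. Storing a Computation in One Signal

A *run* of a polynomial $P(x,x')$, where $x,x'\in\mathbb R^m$, is an infinite real sequence $x_0,x_1,\dots$ with $P(x_k,x_{k+1})=0$ for all $k$.

**Proposition 1 (Polynomial Transition Relation).** *There are an integer $m$ and an algorithm that converts a Turing machine into a rational polynomial $P(x,x')$ of degree at most $8$, with $x,x'\in\mathbb R^m$, such that:*

- *if the machine is mortal, $P$ has no run;*
- *if it is immortal, $P$ has a run in $[-1,1]^m$;*
- *no run of $P$ is periodic.*

Next, feed the disturbance into the stable filter

$$
\dot z_1=d-2z_1,\qquad \dot z_i=z_{i-1}-2z_i\quad(2\le i\le n). \tag{3}
$$

The cube $[-1,1]^n$ is forward invariant, and we consider only trajectories in this cube. Given a nonnegative polynomial $c$ on $\mathbb R^n$, call a trajectory *silent* if $c(z(t))=0$ for all $t\ge0$.

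**Proposition 2 (Scalar Encoding).** *For each $m\geq1$ there are integers $n,D$ and an algorithm that converts a rational polynomial $P(x,x')$ of degree at most $8$ into a rational polynomial $c\ge0$ on $\mathbb R^n$ of degree at most $D$, such that:*

*(a) If $P$ has a run in $[-1,1]^m$, there is a silent trajectory.*

*(b) Every silent trajectory yields a run of $P$, which is periodic if the trajectory is. On some interval, the input of the trajectory agrees almost everywhere with a nonconstant polynomial.*

The difficulty is that the filter has one input and no clock. The same signal must carry both the time and the data, and $c$ must rule out every unintended reading of it.

### B. Turning Constraint Violation into Decay

Write $c(z)=\sum_{|\alpha|\le D}c_\alpha z^\alpha$. Introduce one state $s_\alpha$ for each multi-index with $|\alpha|\le D$, so that $N=\binom{n+D}{D}$. With $e_i$ denoting the unit multi-indices, define

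$$
\begin{aligned}
\dot s_0&=-\sum_{|\alpha|\le D}c_\alpha s_\alpha,\\
\dot s_\alpha&=-2|\alpha|s_\alpha+d\,\alpha_1s_{\alpha-e_1}+\sum_{i=2}^n\alpha_is_{\alpha-e_i+e_{i-1}}\qquad(\alpha\ne0).
\end{aligned} \tag{4}
$$

Terms with $\alpha_i=0$ are omitted. This system has the form (1), and its second line is the equation satisfied by the monomials $z^\alpha$ along (3). The next result applies to all initial states, including those that are not vectors of monomials.

**Proposition 3 (Exact Transfer to Stability).** *Suppose $c\ge0$ and $\sum_\alpha|c_\alpha|\le\varepsilon\le1/4$.*

*(a) For any signal, let $z$ solve (3) with $z(0)=0$. Every solution of (4) satisfies*

$$
\|s(t)\|\le3\|s(0)\|\exp\Big(-\tfrac12\int_0^tc(z(t'))\,\mathrm dt'\Big).
$$

*(b) Under the input of a silent trajectory, every solution satisfies $|s_0(t)-s_0(0)|\le3\varepsilon\|s(0)\|$ for all $t$.*

*(c) Let $\mathcal D$ be a weak-\* closed set of signals that is invariant under the time shift by some $h>0$. If no silent trajectory has its input in $\mathcal D$, then (4) decays uniformly over $\mathcal D$.*

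In particular, (4) is UAS if and only if there is no silent trajectory.

**Running Example (three states).** Here $n=1$ and $c(z)=(z-b)^2/16$. A silent trajectory needs $z\equiv b$, and hence $d\equiv2b$. The system is therefore UAS exactly when $|b|>1/2$. For $|b|<1/2$, the signal that prevents decay takes an intermediate value, which switching signals approximate by rapid alternation. This is where continuous time enters the construction.

### C. Undecidability

**Theorem 1 (Undecidability of Asymptotic Stability).** *There are an integer $N$ and an algorithm that, given a Turing machine and a rational $\varepsilon\in(0,1/4]$, outputs $A_+,A_-\in\mathbb Q^{N\times N}$ with the following properties. Here $s_0$ denotes the first coordinate of $s$.*

1. *Every solution of (1) satisfies $\|s(t)\|\le3\|s(0)\|$.*
2. *If the machine is mortal, (1) is UAS.*
3. *If the machine is immortal, there is a signal under which every solution satisfies $|s_0(t)-s_0(0)|\le3\varepsilon\|s(0)\|$ for all $t$. In particular, (1) is not UAS.*
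4. *In both cases, (1) decays exponentially under each periodic signal. For each $\Delta t>0$, it decays uniformly over the $\Delta t$-sampled signals.*

*Hence UAS is undecidable for pairs of rational $N\times N$ matrices, and it is many-one equivalent to the halting problem. The same holds in dimension $2N-2$ for pairs of Metzler matrices, that is, matrices with nonnegative off-diagonal entries.*

To obtain undecidability of boundedness, replace each $A_\pm$ by $\left(\begin{smallmatrix}A_\pm&I\\0&A_\pm\end{smallmatrix}\right)$. A transition matrix $\Phi(t)$ of (1) becomes $\left(\begin{smallmatrix}\Phi(t)&t\Phi(t)\\0&\Phi(t)\end{smallmatrix}\right)$. By items 2 and 3, these matrices are uniformly bounded exactly when the machine is mortal.

## IV. Consequences for Learning and Certification

Fix a rational $\eta\in(0,1/2)$ and the margins

$$
l(s)=\|s\|-\eta,\qquad g(s)=\|s\|-4.
$$

Let $\mathcal B=[-1,1]^N$ be the set of initial states. For the systems of Theorem 1, every trajectory from $\mathcal B$ is safe, so only liveness is in question.

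### A. Approximating the Reach-Avoid Set

**Theorem 2 (No Nontrivial Approximation).** *It is undecidable which of the following holds for a rational system (1) in dimension $N$, given that one of them does:*

- *$\mathcal B\subseteq\mathcal{RA}$, and $V=-\eta$ on $\mathcal B$;*
- *$\mathcal{RA}\cap\mathcal B\subseteq\{|s_0|\le2\eta\}$, and $V(s)\ge|s_0|-2\eta$ on $\mathcal B$.*

*Consequently, for any fixed $\delta<1/2-\eta$, no algorithm estimates $\operatorname{vol}(\mathcal{RA}\cap\mathcal B)/\operatorname{vol}(\mathcal B)$ within $\delta$ for all such systems. This includes randomized algorithms that succeed with probability at least $2/3$.*

Since $\eta$ can be arbitrarily small, the constant estimate $1/2$ is optimal in the worst case. The algorithm may be given the exact model and any finite amount of computation. The result therefore covers every computable discount schedule, network architecture and stopping rule.

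### B. Time Discretization

**Corollary 1 (False Success at Every Sampling Rate).** *There is a rational system (1) for which at most a fraction $2\eta$ of $\mathcal B$ lies in $\mathcal{RA}$, and yet, for every $\Delta t>0$, the solution of (2) is negative on all of $\mathcal B$ once $\gamma$ is sufficiently close to $1$.*

The conservativeness theorem of [3] compares discounted and undiscounted problems in discrete time, so there is no conflict with it. The corollary shows that refining the time step does not extend that guarantee to a continuous-time adversary.

### C. Size of Certificates

**Corollary 2 (No Computable Certificate Bound).** *For UAS pairs of rational $N\times N$ matrices, no computable function of the input length bounds the least degree of a common homogeneous polynomial Lyapunov function. The same holds for the least number of facets of a common polyhedral Lyapunov norm.*

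Lyapunov functions are understood here to decrease strictly. It was known that the degree cannot be bounded in terms of the dimension alone [7]. Corollary 2 also excludes computable bounds that depend on the matrix entries.

## V. Conclusion

Asymptotic stability under arbitrary switching is undecidable in continuous time, already for two modes. Worst-case reach-avoid sets therefore admit no general approximation algorithm with a nontrivial error guarantee.

The result has limits. Our dimension $N$ is very large, and we have not tried to reduce it. The instances that fail to be UAS are marginally stable, so the theorem does not obstruct methods that assume a known robustness margin in the dynamics. The construction also needs intermediate input values and a difference $A_+-A_-$ of high rank. It does not settle asymptotic stability for finite sets of matrices in discrete time, or the rank-one Lur'e problem.

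## Appendix: Proofs

### Proof of Proposition 1

*Step 1: affine rules.* Let the tape alphabet be $\{0,\dots,k-1\}$, and represent the machine's states by distinct rationals in $[0,1]$. Put $\mathrm{push}_a(\rho)=(\rho+2a)/(2k)$. The intervals $I_a=\mathrm{push}_a([0,1])$ are pairwise disjoint. Let $\mathrm{pop}_a:I_a\to[0,1]$ be the inverse map.

Encode a half-tape $a_0a_1\cdots$ by $\sum_{i\geq0}2a_i(2k)^{-i-1}$. A configuration becomes a point $v\in[0,1]^3$ recording the state, the tape to the left of the head, and the tape from the head rightward.

Fix a state $q$, the symbol $a$ to the left of the head, and the symbol $a'$ under it. If the machine has a move, that move acts on $\{q\}\times I_a\times I_{a'}$ by a rational affine map in each coordinate. Call this box together with its map a *rule*. A rule is specified by 12 rationals: six endpoints, three slopes and three offsets.

An immortal configuration gives an infinite sequence of rule applications. Conversely, decode any $\rho\in[0,1]$ by popping symbols for as long as possible, and pad with zeros if the process stops. Under this decoding, $\mathrm{push}_a$ prepends $a$ and $\mathrm{pop}_a$ removes it. Every rule application is therefore a machine step on decoded configurations. Thus an infinite sequence of rule applications exists exactly when the machine is immortal.

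*Step 2: a fixed number of registers.* We may assume that there are $J\ge1$ rules. Choose positive integers $\ell,Q$ so that every rule entry equals $2^\ell(\omega-\frac12)/Q$ for an $\ell$-bit dyadic number $\omega\in[0,1)$.

Write the rules consecutively on 12 binary tracks, least significant bit first. On a thirteenth track, mark the last position of each rule with a $1$. If the resulting columns are $\beta^{(1)},\dots,\beta^{(J\ell)}\in\{0,1\}^{13}$, put

$$
\theta^*=\sum_i2\cdot3^{-i}\beta^{(i)}.
$$

Use registers $v\in[0,1]^3$, $\theta\in[0,1]^{13}$, $\omega\in[0,1]^{12}$ and $\mu,\iota\in[0,1]$. These ranges are required before and after each of the following two moves.

- **Read.** For some $\beta\in\{0,1\}^{13}$,
$$
\theta'=3\theta-2\beta,\quad \omega'=\tfrac12\big((1-\mu)\omega+(\beta_1,\dots,\beta_{12})\big),\quad \mu'=\beta_{13},\quad \iota'=\iota+\tfrac1{J\ell},\quad v'=v.
$$
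- **Apply.** We have $\mu=1$, the point $v$ lies in the box described by $\omega$, and $v'$ is its image under the map described by $\omega$. Also $(\theta',\omega',\mu',\iota')=(\theta^*,0,0,0)$.

The range of $\iota$ permits at most $J\ell$ consecutive reads. Hence an infinite sequence of moves contains infinitely many applications.

After an application, the range of $\theta'$ forces the reads to use $\beta^{(1)},\beta^{(2)},\dots$ in order. Whenever $\mu=1$, the register $\omega$ then holds one of the machine's rules, and each rule can be reached in this way. So every application after the first is a true rule application. An infinite sequence of moves therefore exists exactly when the machine is immortal.

Add two registers holding a point of the unit circle, which every move multiplies by $(3+4\mathrm i)/5$. This number is not a root of unity, so no sequence of register values is periodic.

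*Step 3: one polynomial.* Each move is a conjunction of a fixed number of equations and non-strict inequalities of degree at most two, including $\beta_i^2=\beta_i$. Replace each inequality $f\ge0$ by $f=C\sigma^2$. Here $\sigma$ is a new variable, and $C$ is a positive rational bound for $|f|$ when all variables lie in $[-1,1]$.

Let $x$ and $x'$ list the registers before and after the move, and treat $\beta$ and the variables $\sigma$ as extra coordinates of $x'$. For each move, take the sum of squares of its equations. The product $P$ of the two sums has degree at most $8$ and has the stated properties. ∎

### Proof of Proposition 2

Set $n=4m+3$. For a function $y$, write $jy=(y,y',\dots,y^{(n-1)})$ for its jet. Let $\pi_0,\pi_1:\mathbb C^n\to\mathbb C^{n-1}$ delete the last and the first coordinate, respectively. Thus $(\pi_0\,jy)'=\pi_1\,jy$.

*Step 1: data pulses.* For $x\in\mathbb C^m$ and $a=(x,x')\in\mathbb C^{2m}$, define

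$$
\varphi_x(\tau)=(1-\tau^2)^n\sum_{i=1}^m x^{[i]}\tau^{i-1},\qquad \psi_a(\tau)=\varphi_x(\tau)+\varphi_{x'}(\tau-1),
$$

where $x^{[i]}$ is the $i$th coordinate of $x$. Define the polynomial $n\times2m$ matrix $L$ by $L(\tau)a=j\psi_a(\tau)$. The map $Ex=j\varphi_x(0)$ is injective. Since $j\varphi_x(\pm1)=0$,

$$
L(0)a=Ex,\qquad L(1)a=Ex'. \tag{5}
$$

We claim that $\pi_0L(\tau)$ is injective for $0<\tau<1$. Write $\psi_a=F+G$ with $F=f^np$ and $G=\tilde f^{\,n}q$, where $f=1-\tau^2$, $\tilde f=\tau(2-\tau)$ and $\deg p,\deg q<m$. Then

$$
F\psi_a'-F'\psi_a=FG'-F'G=(f\tilde f)^{n-1}\big[n(f\tilde f'-f'\tilde f)pq+f\tilde f(pq'-p'q)\big].
$$

The bracket has degree at most $2m+1$. Suppose $\psi_a$ vanishes to order at least $n-1$ at some $\tau_0\in(0,1)$. The bracket then vanishes there to order at least $n-2>2m+1$, so it is zero. Hence $F$ and $G$ are linearly dependent.

Since $\tau^n$ divides $G$ but does not divide a nonzero $F$, one of them is zero. The other, if nonzero, has order less than $m$ at $\tau_0$. So both are zero and $a=0$, proving the claim.

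It follows that

$$
X=\{\tau\in\mathbb R:\pi_0L(\tau)\text{ is not injective}\}
$$

is finite and misses $(0,1)$. By (5), it contains $0$ and $1$.

By the Smith normal form over $\mathbb Q[\tau]$, there is a polynomial matrix $U$ with constant nonzero determinant such that the last $n-2m$ rows of $UL$ vanish. Let $R$ consist of the last $n-2m$ rows of $U$, and put $\Lambda(\tau)=\ker R(\tau)\subseteq\mathbb C^n$. For every complex $\tau$, this space has dimension $2m$ and contains $\operatorname{im}L(\tau)$. The two spaces are equal when $L(\tau)$ is injective.

*Step 2: a clock.* We find a rational polynomial $\kappa$ of degree $\nu\ge4n$, with $j\kappa(0)=j\kappa(1)$, that has three properties.

- **(G1)** The first entry of $R(\tau)(\zeta-j\kappa(\tau))$, as a polynomial in $\tau$, has positive degree and a nonzero leading coefficient independent of $\zeta$.
- **(G2)** For distinct $\tau,\tilde\tau\in\mathbb C$ with $\{\tau,\tilde\tau\}\ne\{0,1\}$, we have $j\kappa(\tau)-j\kappa(\tilde\tau)\notin\Lambda(\tau)+\Lambda(\tilde\tau)$.
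- **(G3)** For all $\tau\in\mathbb C$, we have $\pi_1j\kappa(\tau)\notin\pi_0\Lambda(\tau)+\pi_1\Lambda(\tau)$.

Let $(R_0,\dots,R_{n-1})$ be the first row of $R$, and let $e=\max(\deg R_i-i)$ over its nonzero entries. If $\deg\kappa=\nu$, then $\sum_iR_i\kappa^{(i)}$ has degree at most $\nu+e$. Writing $\operatorname{lc}$ for the leading coefficient, its coefficient at that degree is

$$
\operatorname{lc}(\kappa)\sum_{i:\ \deg R_i-i=e}\operatorname{lc}(R_i)\,\nu(\nu-1)\cdots(\nu-i+1).
$$

The sum is a nonzero polynomial in $\nu$. Fix $\nu\ge4n$ so that this sum is nonzero and $\nu+e>\max_i\deg R_i$. Then (G1) holds for every $\kappa$ of degree exactly $\nu$.

Let $\mathcal P$ be the complex vector space of polynomials of degree at most $\nu$ with equal jets at $0$ and $1$. For each pair in (G2), Hermite interpolation at no more than four points shows that $\kappa\mapsto j\kappa(\tau)-j\kappa(\tilde\tau)$ maps $\mathcal P$ onto $\mathbb C^n$. The polynomials violating (G2) at that pair therefore form a subspace of codimension at least $n-4m=3$. The violating triples $(\tau,\tilde\tau,\kappa)$ form a constructible set of dimension at most $\dim\mathcal P-1$. Their projection lies in a proper algebraic subset of $\mathcal P$.

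Likewise, $\kappa\mapsto\pi_1j\kappa(\tau)$ is onto for every $\tau$. Violating (G3) at a given $\tau$ has codimension at least $n-1-4m=2$, and there is one parameter $\tau$. So these violations also lie in a proper algebraic subset.

The polynomials of degree less than $\nu$ form a proper subspace of $\mathcal P$, since $\tau^{\nu-n}(1-\tau)^n\in\mathcal P$. Rational points are Zariski dense in $\mathcal P$, so a suitable rational $\kappa$ exists. It depends only on $m$, and we fix it once and for all.

Call $\tau\in\mathbb C$ a *phase* of $\zeta\in\mathbb R^n$ if $\zeta-j\kappa(\tau)\in\Lambda(\tau)$. This is a closed relation between $\tau$ and $\zeta$. Properties (G1)–(G3) give the following facts.

- **(F1)** The phases of the points of a bounded set are bounded.
- **(F2)** If a point has two distinct phases, they are $0$ and $1$. All phases are real, because the conjugate of a phase is a phase.
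- **(F3)** If $\tau$ is a phase of $\zeta$, then $\pi_1\zeta\notin\pi_0\Lambda(\tau)$.

*Step 3: the polynomial $c$.* Write $\partial$ for differentiation. Fix a rational $C>0$ bounding $|(\partial+2)^i(\kappa+\psi_a)|$ on $[0,1]$ for all $0\le i\le n$ and $a\in[-1,1]^{2m}$.

For a trajectory of (3), put $y=Cz_n$. Then

$$
Cz_i=(\partial+2)^{n-i}y,\qquad Cd=(\partial+2)^ny\quad\text{a.e.} \tag{6}
$$

Thus $\zeta=jy$ is related to $z$ by a fixed invertible rational linear map. It suffices to define $c$ in the coordinates $\zeta$.

Let $\Delta=\det(L^{\mathsf T}L)$ and $L^\dagger=(L^{\mathsf T}L)^{-1}L^{\mathsf T}$. Note that $\Delta\neq0$ on $(0,1)$. Consider the polynomial equations

$$
R(\tau)\big(\zeta-j\kappa(\tau)\big)=0,\qquad \Delta(\tau)^8\,P\Big(L^\dagger(\tau)\big(\zeta-j\kappa(\tau)\big)\Big)=0. \tag{7}
$$

List them as $f_0=\dots=f_p=0$, with $f_0$ as in (G1), and form the resultant

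$$
\operatorname{Res}_\tau\Big(f_0,\ \sum_{i=1}^p\lambda^if_i\Big)\in\mathbb Q[\zeta,\lambda].
$$

The leading coefficient of $f_0$ is a nonzero constant. So for each fixed $\zeta$, the resultant is a nonzero multiple of the product of $\sum_i\lambda^if_i$ over the roots of $f_0$. It vanishes identically in $\lambda$ exactly when (7) has a complex solution $\tau$.

Let $c$ be the sum of squares of the coefficients of this resultant with respect to $\lambda$. Then $c\ge0$, and a real $\zeta$ is a zero of $c$ exactly when (7) is solvable. The polynomial $c$ is computable from $P$, and its degree is at most a constant $D$ depending only on $m$.

*Step 4: proof of (a).* Given a run in $[-1,1]^m$, define

$$
y(k+\tau)=\kappa(\tau)+\psi_{(x_k,x_{k+1})}(\tau),\qquad k=0,1,\dots,\quad 0\le\tau\le1.
$$

By (5) and $j\kappa(0)=j\kappa(1)$, the jets match at the integers. Hence (6) defines a trajectory of (3), and the choice of $C$ gives $\|z\|\le1$ and $|d|\le1$. For $0<\tau<1$, the pair $(\tau,jy(k+\tau))$ solves (7). By continuity, the trajectory is silent.

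*Step 5: proof of (b).* Take any silent trajectory. Its jet $\zeta(t)$ is bounded and continuous, satisfies $(\pi_0\zeta)'=\pi_1\zeta$, and has a phase at every time. Let $\Theta$ be the set of times at which it has a phase in $X$.

For fixed $\tau\in X$, the set of times with $\zeta(t)\in j\kappa(\tau)+\Lambda(\tau)$ is closed. It contains no interval, since differentiating $\pi_0\zeta$ on such an interval would contradict (F3). As $X$ is finite, $\Theta$ is closed and nowhere dense.

Outside $\Theta$, the phase $\tau(t)$ is unique by (F2). It is continuous by (F1) and closedness of the phase relation. Since $L(\tau(t))$ is injective,

$$
\zeta(t)=j\kappa(\tau(t))+L(\tau(t))\,a(t)
$$

for a unique real continuous function $a(t)$.

At $(\tau(t),a(t))$, the map $(\tau,a)\mapsto\pi_0(j\kappa(\tau)+L(\tau)a)$ has differential

$$
(\delta\tau,\delta a)\longmapsto\delta\tau\,\pi_1\zeta+\pi_0L(\tau)\,\delta a.
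$$

This differential is injective, by (F3) and $\tau\notin X$. The map therefore has a smooth local left inverse. Since $\pi_0\zeta$ is $C^1$, so are $\tau$ and $a$. Differentiating gives

$$
(\dot\tau-1)\,\pi_1\zeta+\pi_0L(\tau)\,\dot a=0.
$$

Hence $\dot\tau=1$ and $\dot a=0$ outside $\Theta$.

By (F1), every component of $(0,\infty)\setminus\Theta$ is bounded. At an endpoint $t^*\in\Theta$, the limit of $\tau$ is a phase of $\zeta(t^*)$. This limit lies in $X$, by (F2) and $\{0,1\}\subseteq X$. So every component with both endpoints in $\Theta$ has length at least the smallest gap between points of $X$. Only finitely many components meet a bounded interval. Since $\Theta$ is nowhere dense, it is locally finite.

The phase thus increases at unit speed, except for possible jumps between $0$ and $1$. If it ever exceeded $1$, it could never jump again and would be unbounded, contradicting (F1). So it eventually reaches $1$, and it jumps to $0$ each time it does. There is therefore a time $t_0$ with

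$$
\tau(t_0+k+\sigma)=\sigma\qquad(k=0,1,\dots,\ \ 0<\sigma<1).
$$

On the $k$th of these intervals, $a$ is a constant $(x_k,x_k')$, because $X$ misses $(0,1)$. The phase is unique there and $\Delta\ne0$, so (7) gives $P(x_k,x_k')=0$. Continuity of $\zeta$ at $t_0+k+1$, together with (5), gives $Ex_k'=Ex_{k+1}$. Hence $x_k'=x_{k+1}$, and $(x_k)$ is a run.

If the trajectory has period $T$, uniqueness of the phase forces $T$ to be an integer, and then $x_{k+T}=x_k$. Finally, $\deg\psi_a<\nu$. By (6), the input agrees almost everywhere on each of these intervals with a polynomial of degree $\nu$. ∎

### Proof of Proposition 3

Let $z$ be any trajectory of (3) in $[-1,1]^n$ driven by the same signal as $s$. Put $r_\alpha=s_\alpha-s_0z^\alpha$, so that $r_0=0$. Write $c=c(z(t))$, which lies in $[0,\varepsilon]$. Then

$$
\dot s_0=-c\,s_0-\sum_\alpha c_\alpha r_\alpha,
$$

and for $\alpha\ne0$,

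$$
\dot r_\alpha=-2|\alpha|r_\alpha+d\,\alpha_1r_{\alpha-e_1}+\sum_{i\ge2}\alpha_ir_{\alpha-e_i+e_{i-1}}-\dot s_0z^\alpha .
$$

The off-diagonal coefficients have absolute values summing to at most $|\alpha|$, and $|z^\alpha|\le1$. Considering a coordinate of maximal modulus gives $\partial\|r\|\le-\|r\|+|\dot s_0|$ almost everywhere. Hence

$$
\partial|s_0|\le-c|s_0|+\varepsilon\|r\|,\qquad \partial\|r\|\le c|s_0|-(1-\varepsilon)\|r\|. \tag{8}
$$

(a) Let $W=2|s_0|+\|r\|$. Since $1-3\varepsilon\ge1/4\ge c/2$, inequality (8) gives

$$
\dot W\le-c|s_0|-(1-3\varepsilon)\|r\|\le-\tfrac c2W.
$$

Also $\|s\|\le W$, and $W(0)\le3\|s(0)\|$ when $z(0)=0$. Integration proves the bound.

(b) Take $z$ to be the silent trajectory. Then $\|r(0)\|\le2\|s(0)\|$, and (8) gives $\|r(t)\|\le2\|s(0)\|e^{-3t/4}$. Integrating $|\dot s_0|\le\varepsilon\|r\|$ bounds the change in $s_0$ by $\frac83\varepsilon\|s(0)\|$.

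(c) We claim that there are an integer $k\geq1$ and $\rho>0$ such that

$$
\int_0^{kh}c(z(t))\,\mathrm dt\ge\rho
$$

for every filter trajectory in the cube with input in $\mathcal D$.

Otherwise, for each $k$ choose a trajectory for which this integral is less than $1/k$. These trajectories are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge locally uniformly and their inputs converge weak-* to an element of $\mathcal D$. The limit solves (3) and is silent, a contradiction.

By shift invariance, the same lower bound holds on each successive interval of length $kh$. Part (a) now gives uniform exponential decay. ∎

### Proof of Theorem 1

Apply Propositions 1 and 2. Multiply $c$ by a positive rational so that $\sum_\alpha|c_\alpha|\le\varepsilon$, and let $A_\pm$ be the matrices of (4) at $d=\pm1$. The dimension $N=\binom{n+D}D$ is independent of the machine and of $\varepsilon$.

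Item 1 follows from Proposition 3(a). If the machine is mortal, there is no run and hence no silent trajectory, so Proposition 3(c) gives item 2. If it is immortal, there is a silent trajectory, and Proposition 3(b) gives item 3. In that case the solution from $(1,0,\dots,0)$ has $s_0(t)\ge1/4$ for all $t$.

For item 4, the $\Delta t$-sampled signals form a weak-* closed set that is invariant under the shift by $\Delta t$. By Proposition 2(b), none of them drives a silent trajectory. Proposition 3(c) applies.

Now let $d$ have period $T$. If $d$ drove a silent trajectory $z$, then $z(\cdot+kT)$ would converge to a periodic silent trajectory, because (3) is exponentially stable. This would give a periodic run, which Proposition 1 excludes. Apply Proposition 3(c) with $\mathcal D=\{d\}$.

Hooper's theorem now reduces the halting problem to UAS. For the reverse reduction, we use the result of [7] that (1) is UAS if and only if some positive definite homogeneous polynomial has negative definite derivative along both modes. For each degree, the existence of such a polynomial is a first-order sentence over the reals, and is decidable by Tarski's theorem [20]. Searching through the degrees halts exactly on UAS inputs.

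It remains to treat Metzler matrices. Let $H$ be the matrix whose $2N-2$ rows are the linear forms $s_0\pm s_\alpha$, for $\alpha\ne0$. On the cone $Hs\ge0$ we have $\|s\|=s_0$. If one of these forms vanishes at a point of the cone, then by (4) its derivative there is at least $(|\alpha|-\varepsilon)s_0\ge0$.

Farkas' lemma, applied row by row, therefore gives rational Metzler matrices $Q_\pm$ with $HA_\pm=Q_\pm H$. They can be found by linear programming.

Since $H$ is injective, UAS of $(Q_+,Q_-)$ implies UAS of $(A_+,A_-)$. Conversely, the transition matrices $\Psi(t)$ of $(Q_+,Q_-)$ are entrywise nonnegative, and $H(1,0,\dots,0)^{\mathsf T}=\mathbf 1$. If $s$ is the solution of (1) from $(1,0,\dots,0)$ under the same signal, then

$$
\|\Psi(t)\|=\|\Psi(t)\mathbf 1\|=\|Hs(t)\|\le2\|s(t)\|.
$$

So either both pairs are UAS or neither is. ∎

### Proof of Theorem 2

Apply Theorem 1 with $\varepsilon=\eta/3$. Along every trajectory from $\mathcal B$ we have $g\le-1$. If the machine is mortal, all these trajectories tend to zero, which gives the first alternative. If it is immortal, the signal of item 3 ensures $\|s(t)\|\ge|s_0(0)|-\eta$ for all $t$, which gives the second.

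The volume fraction is $1$ in the first case and at most $2\eta$ in the second. An estimate with error $\delta<1/2-\eta$, compared with $1/2+\eta$, would decide mortality. For a randomized algorithm, enumerate its finite halting computations until one side of this threshold has accumulated probability greater than $1/2$. This again decides mortality. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, use an immortal machine in the preceding proof and fix $\Delta t$. By item 4 of Theorem 1, there is an integer $k$ such that every sampled trajectory from $\mathcal B$ satisfies $\|s(k\Delta t)\|\le\eta/2$. At such a state, $V_\gamma\le\max\{l,g\}\le-\eta/2$.

At the earlier sampling times, the clipped margins satisfy $g=-1$ and $l\le1$. If $V_\gamma\le v$ at all successors of such a state, with $v\ge-1$, then (2) gives $V_\gamma\le1-\gamma+\gamma v$ at that state. Backward induction yields

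$$
V_\gamma\le1-\gamma^k(1+\eta/2)\quad\text{on }\mathcal B,
$$

which is negative for all $\gamma$ sufficiently close to $1$.

For Corollary 2, both kinds of certificate exist exactly for UAS pairs [6], [7]. The existence of a certificate with a given degree or number of facets is decidable by [20]. A computable bound on either quantity would therefore decide UAS, contradicting Theorem 1. ∎
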